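# COUNTING PAYERS: A SHORT PROOF OF THE PRICE OF PREDICTIVE MULTIPLICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing truthfully between two equally good classifiers can be expensive. The main theorem of *The Price of Predictive Multiplicity* (Anonymous, 2027, Theorem 4) shows that Gibbs selection between two tied classifiers collects an expected total payment of order $\min\{V\sqrt n,\ nV^2/T\}$, for even sample size $n$, common value $V$, and any temperature $T$. The expected number of payers is of order $\min\{\sqrt n,\ nV/T\}$. We give a short, self-contained proof of the whole theorem. The expected number of payers is exactly $\frac12\mathbb E[D\tanh(VD/(2T))]$, where $D$ is the sum of the labels, so the second and fourth moments of $D$ determine its order. For even $n$, a payer is charged more than $V/2$ with probability at least $1/4$, which transfers the rate to payments. The argument needs no estimates of binomial probabilities and no division into temperature regimes.

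## 1 INTRODUCTION

Two classifiers can be equally accurate and still serve different people (Marx et al., 2020). When those people privately value correct predictions, a platform can elicit their values by charging critical prices (Myerson, 1981; Sadi et al., 2026). Anonymous (2027) determine the cost of this elicitation for two constant classifiers and fair labels. Although both choices are population optimal, the expected total payment at a fixed temperature grows like $\sqrt n$ along even sample sizes. Their Theorem 4 gives matching bounds uniformly in the temperature.

The original proof, which is the only earlier one we know, writes the payment as an integral of a logistic density against a binomial law. It therefore needs the probability that the sample is nearly tied. The meaning of "nearly" depends on $T$, and the lower bound is proved separately at low, intermediate, and high temperature.

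We avoid near-tie probabilities by counting payers first. A participant pays exactly when their report turns an incorrect prediction into a correct one. Without the report, the prediction is correct with probability $1/2$. The expected number of payers is thus the expected number of correct predictions minus $n/2$. This is a version of the classical relation between a voter's success and influence (Penrose, 1946; Dubey & Shapley, 1979), and it reduces the problem to a moment calculation.

The proof has three steps. First, we compute the expected payer count exactly (Section 3.1). Second, we show that the average payer is charged a constant fraction of $V$ (Section 3.2). Third, we bound the count at all temperatures at once (Section 4). Appendix A contains the complete argument, which starts from the definition of the mechanism and relies on no cited result.

## 2 Problem Formulation

The labels $Y_1,\dots,Y_n$ are independent fair signs. The library consists of the constant classifiers $h_+\equiv+1$ and $h_-\equiv-1$. Every participant has value $V>0$ and reports it truthfully. A classifier has sample score $s(h)=V\,|\{i:Y_i=h\}|$ and population welfare $W(h)=V\Pr(Y_1=h)$. We write $W^*=\max_hW(h)$ and $W(q)=\mathbb E_{h\sim q}W(h)$.

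**Selection.** Fix a temperature $T>0$ and any report-independent partition of the participants into blocks. Each block $g$ draws independent standard Gumbel variables $G_{g,+}$ and $G_{g,-}$, independently of the sample and the partition. It deploys the classifier with the larger perturbed score $s(h_\pm)+TG_{g,\pm}$. This is the Blockwise Accuracy Auction of Anonymous (2027), in which each block samples from the Gibbs distribution $q(h)\propto e^{s(h)/T}$.

**Payments.** Let $a_i\in\{0,1\}$ indicate that participant $i$ receives a correct prediction. Delete the contribution of $i$ from the two perturbed scores in their block. Call the results $M_i^+$ for the classifier that is correct on $i$ and $M_i^-$ for the other one. The payment, total payment, and payer count are

$$p_i=a_i\,[M_i^--M_i^+]_+,\qquad R=\sum_ip_i,\qquad N=\sum_i\mathbf 1\{p_i>0\}. \tag{1}$$

Expectations are over both the labels and the Gumbel variables. Throughout,

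$$D=\sum_{i=1}^nY_i,\qquad m=\min\Big(\sqrt n,\ \frac{nV}{T}\Big). \tag{2}$$

## 3 Payers and their payments

### 3.1 The expected number of payers

**Proposition 1** (Payer identity)**.** *For all $n\ge1$ and $T>0$,*

$$\mathbb EN=\frac12\,\mathbb E\Big[D\tanh\frac{VD}{2T}\Big]. \tag{3}$$

Both sides equal the expected number of correct predictions in excess of $n/2$. On the right, $\tanh(VD/(2T))$ is the mean prediction given the labels. Appendix A.2 gives the calculation.

### 3.2 The size of a positive payment

**Proposition 2** (Payment per payer)**.** *For all even $n\ge2$ and $T>0$,*

$$\frac V8\,\mathbb EN\le\mathbb ER\le V\,\mathbb EN. \tag{4}$$

When $n$ is even, the other $n-1$ participants cannot be tied. Given their labels, their perturbed score difference then has a monotone density on $(-V,V)$, and such a density cannot concentrate near zero. Appendix A.3 makes this precise. No other step uses parity.

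## 4 Matching bounds at every temperature

**Theorem 1** (Theorem 4 of Anonymous, 2027, with explicit constants)**.** *For all even $n\ge2$, all $V,T>0$, and every block partition,*

$$\frac3{16}\,m\le\mathbb EN\le\frac12\,m,\qquad \frac3{128}\,Vm\le\mathbb ER\le\frac12\,Vm. \tag{5}$$

*Hence $\mathbb ER\asymp\min(V\sqrt n,\,nV^2/T)$ and $\mathbb EN\asymp\min(\sqrt n,\,nV/T)$ with absolute constants, while $W^*-W(q)=0$ on every sample. The bounds on $\mathbb EN$ also hold for odd $n$.*

The bounds on $\mathbb EN$ follow from (3), the monotonicity of $\tanh$, and the inequalities $x-x^3/3\le\tanh x\le\min(1,x)$ for $x\ge0$. Proposition 2 converts them into bounds on $\mathbb ER$. The details are in Appendix A.4.

**Comparison with the original proof.** Table 1 lists what each argument uses. The three lower-bound arguments of the original are replaced by the single chain of inequalities (A.4).

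Table 1: Ingredients of the two proofs.

| | Anonymous (2027), Appendices D.1–D.2 | This paper, Appendix A |
|---|---|---|
| Starting point | Payment integral along the reporting path | The payment rule (1) |
| Estimates for the label sum | Upper and lower bounds on the central binomial mass; unimodality with lattice-point counts; Chebyshev's inequality | $\mathbb ED^2=n$ and $\mathbb ED^4\le3n^2$ |
| Cases in the lower bound | Three, divided at $T=V$ and $T=V\sqrt n$ | One |
| Payer-count rate proved for | Even $n$ | All $n$ |

## 5 Related work

The mechanism and the rates are due to Anonymous (2027), who build on the truthful exponential mechanism (McSherry & Talwar, 2007; Huang & Kannan, 2012). They also use the inequality $R\le VN$, to pass from payments to payers. Their Theorem 1 expresses the probability of paying as a difference of correctness probabilities, and their equation (15) is a leave-one-out identity for payments plus a KL term. Proposition 1 is an analogue of that identity for the payer count, where no extra term appears. Sadi et al. (2026) introduced accuracy auctions, and their stability bounds rest on the observation that a participant pays only if a zero bid would lose the correct prediction. Square-root growth of expected revenue in Groves mechanisms for a public decision goes back to Green et al. (1976).

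The idea behind (3) comes from voting theory. Under independent fair votes and a monotone rule, a voter agrees with the outcome with probability $1/2$ plus half the probability of being pivotal (Penrose, 1946; Dubey & Shapley, 1979). Equivalently, the influences of a monotone Boolean function are its degree-one Fourier coefficients (O'Donnell, 2014, Chapter 2). Boolean analysis has been applied to welfare and revenue under privacy noise (Evren & Vepakomma, 2022; Pourbabaee & Echenique, 2023), and majority with an additively perturbed margin appears in Chen et al. (2011). Lower bounds from second and fourth moments are also standard (Berger, 1997). Our contribution is to observe that these ideas, together with Proposition 2, give the all-temperature theorem directly.

## 6 Discussion and Conclusion

On the tied population, the expected number of payers equals the amount by which Gibbs selection overfits, measured in correct predictions. The two branches of the rate correspond to the linear and saturated ranges of $\tanh$ in (3).

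Parity matters only for the amount each payer is charged, and there it cannot be dropped. For $n=1$, equations (3) and (A.1) give $\mathbb EN\to1/2$ and $\mathbb ER\to0$ as $T\downarrow0$. Anonymous (2027, Appendix D.6) exhibit this separation for every odd $n$.

## A THE COMPLETE PROOF

### A.1 Threshold representation

For participant $i$ in block $g$, put $L_i=G_{g,+}-G_{g,-}$. This variable is independent of the labels. As a difference of independent standard Gumbels, it has the logistic distribution function $\frac12+\frac12\tanh(x/2)$. Its density $1/(4\cosh^2(x/2))$ is even and decreasing in $|x|$. Ties have probability zero, and we ignore them.

The perturbed score of $h_+$ minus that of $h_-$ is $VD+TL_i$. With the contribution of $i$ deleted, this difference is

$$Z_i=V\sum_{j\ne i}Y_j+TL_i .$$

Thus $c_i:=M_i^--M_i^+=-Y_iZ_i$. The prediction for $i$ is correct exactly when $V+M_i^+>M_i^-$, so (1) becomes

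$$a_i=\mathbf 1\{c_i<V\},\qquad p_i=c_i\,\mathbf 1\{0<c_i<V\}. \tag{A.1}$$

Since $Y_i$ is a fair sign independent of $Z_i$,

$$\Pr(c_i\le0)=\tfrac12,\qquad \Pr(p_i>x)=\tfrac12\Pr(x<|Z_i|<V)\quad(0\le x<V). \tag{A.2}$$

### A.2 Proof of Proposition 1

Participant $i$ receives the prediction $\widehat Y_i=\operatorname{sign}(VD+TL_i)$, whose mean given the labels is $\tanh(VD/(2T))$. We have $a_i=(1+Y_i\widehat Y_i)/2$, and (A.1) gives $\mathbf 1\{p_i>0\}=a_i-\mathbf 1\{c_i\le0\}$. By (A.2),

$$\Pr(p_i>0)=\mathbb Ea_i-\frac12=\frac12\,\mathbb E\Big[Y_i\tanh\frac{VD}{2T}\Big].$$

Summing over $i$ proves (3). □

### A.3 Proof of Proposition 2

The upper bound holds because $p_i\le V$. For the lower bound, condition on $\sum_{j\ne i}Y_j$, which is odd and therefore nonzero. The conditional density of $Z_i$ is unimodal with mode $V\sum_{j\ne i}Y_j\notin(-V,V)$, so it is monotone on $(-V,V)$.

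Cut $(-V,V)$ into four intervals of equal length. By monotonicity, one of the two outer intervals has the largest mass, hence at least a quarter of the mass of $(-V,V)$. On that interval $|Z_i|>V/2$. Averaging over the conditioning and applying (A.2) gives $\Pr(p_i>V/2)\ge\frac14\Pr(p_i>0)$. Hence $\mathbb Ep_i\ge\frac V8\Pr(p_i>0)$, and summing over $i$ proves (4). □

### A.4 Proof of Theorem 1

Expanding powers of $D$ gives $\mathbb ED^2=n$ and $\mathbb ED^4=n+3n(n-1)\le3n^2$. For $x\ge0$,

$$x-x^3/3\le\tanh x\le\min(1,x), \tag{A.3}$$

where the left inequality follows from the right by integrating $\tanh'x=1-\tanh^2x\ge1-x^2$. We apply (A.3) to multiples of $|D|$, since $D\tanh(uD)=|D|\tanh(u|D|)$.

**Upper bound.** By (3), (A.3), and $\mathbb E|D|\le\sqrt n$,

$$2\,\mathbb EN\le\min\Big(\mathbb E|D|,\ \frac V{2T}\,\mathbb ED^2\Big)\le m.$$

**Lower bound.** Put $u=m/(2n)$. By (2), $u\le V/(2T)$ and $u^2n\le1/4$. Since $\tanh$ is increasing, (3) and (A.3) give

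$$2\,\mathbb EN\ \ge\ \mathbb E[D\tanh(uD)]\ \ge\ u\,\mathbb ED^2-\frac{u^3}3\,\mathbb ED^4\ \ge\ un\,(1-u^2n)\ \ge\ \frac{3m}8. \tag{A.4}$$

Both bounds hold for every $n\ge1$. For even $n$, Proposition 2 turns them into the bounds on $\mathbb ER$ in (5). Finally, $W(h_+)=W(h_-)=V/2$, so every distribution $q$ on the library has $W(q)=W^*$. □
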